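# FLIP Converges: Error Bounds for the Fluid-Implicit-Particle Method via an Untruncated Baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fluid-Implicit-Particle (FLIP) method stores velocities on particles, solves for the forces on a grid, and returns only the grid increment to the particles. It has been in use since 1986, yet to our knowledge it has not been proved to converge for the Euler or Navier–Stokes equations. We give such a proof for smooth incompressible periodic flows in two and three dimensions. The starting point is FedHL, a federated learning method with the same update rule, whose analysis measures error on the untruncated state. For staggered-grid FLIP with mesh size $h$, time step $\tau$ and polynomially many particles, we prove an error bound $O(h^2+\tau)$, uniformly down to zero viscosity. With the same particles, the classical Particle-in-Cell method fails to converge when $\tau=O(h^2)$. For viscous flow, we further prove that mass-matrix FLIP converges at first order with a bounded number of particles per cell and no reseeding. In two dimensions, one particle per cell suffices for convergence.

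## I. Introduction

Particle–grid methods let particles handle transport while a grid handles pressure and viscosity. The Particle-in-Cell (PIC) method [2] overwrites the particle velocities with grid values at every step, which causes strong numerical diffusion. FLIP [3] instead adds the *change* of the grid velocity to the particles. It has become a standard liquid solver in computer graphics [4], and it underlies the material point method [5].

However, the feature that removes the diffusion also obstructs the analysis. The particles have more degrees of freedom than the grid, and the modes that the grid cannot see are left undamped. Such modes are a known source of noise and instability [7], [8]. The transfer operators also depend on the particles, which may cluster or leave cells empty. As far as we know, the convergence of FLIP to the solution of the flow equations has remained open.

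The same choice between overwriting and incrementing arises in federated learning. In FedHL, Peng et al. [1] send rank-truncated copies of a model to clients and add the clients' increments to the *untruncated* model. They compare this untruncated state with an ideal update, and separate two effects. One is a truncation bias, paid in full in every round. The other is a drift, which enters only through the increment. Keeping the untruncated baseline removes the first effect. FLIP's update rule is much older than FedHL, and what we take from [1] is this way of accounting for the error.

Two obstacles arise in carrying it over. The argument of [1] needs an increment whose Lipschitz constant is proportional to the step size, and a pressure projection does not have this property. In addition, the truncation operator now depends on the computed trajectories. Our contributions are the following:

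- We prove an inequality for the untruncated particle error in which a sign condition replaces the Lipschitz bound. It holds for every particle configuration.
- We prove that staggered-grid FLIP has error $O(h^2+\tau)$ for Euler and Navier–Stokes flow, while PIC has a bias governed by $h^2/\tau$ (Theorems 1 and 2).
- We prove convergence of mass-matrix FLIP for Navier–Stokes flow with a bounded number of particles per cell (Theorem 3).

Section II reviews earlier work, Section III fixes the setting, and Section IV states the schemes. Section V presents the results and Section VI concludes. The proofs occupy Sections VII–IX. Table I lists the main symbols.

**Table I. Main symbols.**

| Symbol | Meaning |
|---|---|
| $h,\ \tau,\ L$ | Mesh size, time step, number of steps |
| $P,\ x_i^n,\ v_i^n$ | Number of particles, their positions and velocities |
| $Z_h$ | Discretely divergence-free grid fields |
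| $I,\ G$ | Spline interpolation and particle-to-grid transfer |
| $M$ | Mass form induced by the particles |
| $\delta$ | Seeding distance |

## II. Related Works

### A. FLIP and Its Variants

Burgess, Sulsky and Brackbill [6] introduced the mass-matrix formulation. They showed that its transfers conserve kinetic energy and that mass lumping is dissipative. Our Lemma 1 is a relative-energy form of their computation. Brackbill [7] analyzed the ringing instability, and Steffen et al. [9] analyzed particle quadrature errors. High-order variants, with numerically observed convergence rates, appear in [10], [11]. The divergence-free splines used below are known from isogeometric analysis [13] and have been combined with FLIP in [12].

### B. Convergence Theory for Related Schemes

Convergence is known for vortex-in-cell methods [14], whose particles carry vorticity. It is also known for Lagrange–Galerkin methods [15], which keep no particle state between steps. The closest rigorous result for velocity-carrying particles that we know is by Gallouët and Mérigot [16]. They use a modulated energy, as we do, but enforce incompressibility by optimal transport and use no grid transfer. Lemma 5 is related to Loeper's bound of a negative Sobolev norm by a transport distance [17]. That bound assumes bounded densities, which are not available here. Accumulation of truncation error is also an active topic in low-rank time integration [18].

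*We know of no earlier error bound for FLIP applied to the nonlinear Euler or Navier–Stokes equations.*

## III. Preliminaries

### A. Incompressible Flow

On the unit torus $\mathbb T^d$, with $d\in\{2,3\}$ and $0\le\nu\le1$, consider

$$\partial_tu+u\cdot\nabla u=\nu\Delta u-\nabla p=:g,\qquad \operatorname{div}u=0,\qquad 0\le t\le T. \tag{1}$$

Let $Y(t,a)$ be the flow of $u$, with $Y(0,a)=a$. It preserves volume. We put $\tau=T/L\le1/2$ and $t_n=n\tau$.

### B. Staggered Grid

Fix a degree $k\ge1$, and let $1/h\ge4k+8$ be an integer. A grid field $U$ stores its $j$th component at the nodes $z\in\Gamma_j=h(\mathbb Z^d+\mathbf e_j/2)$, taken modulo $\mathbb Z^d$. Set $(U,V)_h=h^d\sum_zU_zV_z$, with norm $\|\cdot\|_h$. At cell centers $y\in h\mathbb Z^d$, define

$$\operatorname{div}_hU(y)=h^{-1}\sum_j\big(U_{y+h\mathbf e_j/2}-U_{y-h\mathbf e_j/2}\big),\qquad Z_h=\ker\operatorname{div}_h .$$

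The gradient $\nabla_h$ is the negative adjoint of $\operatorname{div}_h$. The standard $(2d+1)$-point Laplacian is denoted by $\Delta_h$.

Let $B_k$ be the centered cardinal B-spline of degree $k$. For $z\in\Gamma_j$, define periodically

$$N_z(x)=B_{k+1}\Big(\frac{x_j-z_j}{h}\Big)\prod_{l\ne j}B_k\Big(\frac{x_l-z_l}{h}\Big),\qquad (IU)_j=\sum_{z\in\Gamma_j}U_zN_z .$$

For each $j$, these functions are nonnegative, sum to one, reproduce affine functions locally, and have integral $h^d$. The identity $B_{k+1}'(s)=B_k(s+\frac12)-B_k(s-\frac12)$ shows that $\operatorname{div}IU=0$ for $U\in Z_h$.

### C. Particles and Transfers

There are $P$ particles of equal mass. Write $\langle v,v'\rangle_P=P^{-1}\sum_iv_i\cdot v_i'$, with norm $\|\cdot\|_P$. A function appearing in this product is evaluated at the current particle positions. The two usual mass forms are

$$\text{consistent: } M(U,V)=\langle IU,IV\rangle_P,\qquad \text{lumped: } M(U,V)=h^d\sum_z\rho_zU_zV_z,$$

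where $\rho_z=(Ph^d)^{-1}\sum_iN_z(x_i)$. Put $|V|_M^2=M(V,V)$. Both forms satisfy $\|IV\|_P\le|V|_M$, the lumped one by Jensen's inequality. Hence the equations

$$M(Gv,V)=\langle v,IV\rangle_P\quad\text{for all grid fields }V \tag{2}$$

are solvable, and $|Gv|_M\le\|v\|_P$. We take the solution of least Euclidean norm. For lumped mass this is the familiar weighted average

$$(Gv)_z=\frac{\sum_iN_z(x_i)v_{i,j}}{\sum_iN_z(x_i)},\qquad z\in\Gamma_j,$$

with value zero at empty nodes.

## IV. FLIP as an Untruncated-Baseline Scheme

### A. Truncation Bias and Drift

The particle velocity $v$ plays the role of the full model in [1], and $\bar U=Gv$ is its truncated copy. The grid solve $\bar U\mapsto U$ plays the role of local training. The two update rules are

$$\text{PIC: } v^+=I\bar U+I(U-\bar U),\qquad \text{FLIP: } v^+=v+I(U-\bar U). \tag{3}$$

They exhibit the two effects distinguished in [1].

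- **Truncation bias.** PIC discards $v-IGv$ at each step. With lumped mass, this loss does not shrink with $\tau$.
- **Drift.** Both rules compute the increment from $Gv$. Any spurious divergence in $Gv$ is projected out in full, however small $\tau$ is.

To control the drift, we will compare the particles with a slight modification of $u$ whose grid truncation is exactly divergence-free.

### B. Workflow

> **Algorithm 1 (FLIP).** Set $v_i^0=u(0,x_i^0)$. For $n=0,\dots,L-1$:
>
> 1. Form $M$ and $G$ at the positions $x^n$, and set $\bar U^n=Gv^n$.
> 2. Compute $U^n\in Z_h$ by the grid solve.
> 3. Set $v_i^{n+1}=v_i^n+I(U^n-\bar U^n)(x_i^n)$.
> 4. Move the particles with the velocity field $IU^n$.

We analyze two versions.

The **staggered scheme** follows [4], with the spline weights above. It uses lumped transfers and the constant-density solve

$$(U-\bar U,V)_h=\tau\nu(\Delta_hU,V)_h\qquad(V\in Z_h). \tag{4}$$

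The particles follow the flow of $IU^n$ for time $\tau$.

The **mass-matrix scheme** follows the transfers of [5], [6]. It uses either mass form and, for $\nu>0$, the solve

$$M(U-\bar U,V)+\tau\nu(\nabla IU,\nabla IV)_{L^2}=0\qquad(V\in Z_h). \tag{5}$$

The particles move by $x_i^{n+1}=x_i^n+\tau IU^n(x_i^n)$. Problem (5) is uniquely solvable for every configuration, because a constant spline that vanishes at a particle is zero. Empty cells therefore need no special treatment.

## V. Convergence Analysis

**Assumption 1.** The solution $(u,p)$ of (1) belongs to $C^{k+5}([0,T]\times\mathbb T^d)$.

**Assumption 2.** The torus is partitioned into measurable sets $\omega_1,\dots,\omega_P$ of volume $1/P$. In Theorems 1 and 2, the points $x_i^0$ are independent and uniform in $\omega_i$. In Theorem 3 they are arbitrary, and we put

$$\delta^3=\sum_i\int_{\omega_i}\operatorname{dist}(x_i^0,a)^3\,da .$$

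The random case is the usual jittered seeding. Nothing is assumed about the particles after time zero. Constants depend only on $d$, $k$, $T$ and the norms in Assumption 1. In Theorem 3 they also depend on $\nu$.

The first two theorems use the particle count

$$P\ge C_0\,\tau^{-4}h^{-1-5d/2}\log(1/\tau), \tag{6}$$

where $C_0$ is a sufficiently large constant.

**Theorem 1 (PIC).** Let $\nu=0$, and take the steady solution $u=\sin(2\pi x_2)\mathbf e_1$. Run the staggered scheme with the PIC rule in (3). Under Assumption 2 and (6), with probability at least $1-e^{-1/h}$,

$$\|v^L-u(x^L)\|_P\ \ge\ \underbrace{\tfrac1{\sqrt2}\big(1-e^{-cTh^2/\tau}\big)}_{\text{truncation bias}}-C(h+\sqrt\tau).$$

The proof is in Section VIII.

*Remark 1.* This makes the well-known diffusion of PIC rigorous in our setting. When $\tau=O(h^2)$, adding particles cannot restore convergence.

**Theorem 2 (FLIP, Euler and Navier–Stokes).** Let $0\le\nu\le1$. Under Assumptions 1–2 and (6), with probability at least $1-e^{-1/h}$, the staggered scheme satisfies

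$$\max_{n\le L}\Big(\|v^n-u(t_n,x^n)\|_P+\|\operatorname{dist}(x^n,Y(t_n,x^0))\|_P\Big)+\max_{n<L}\|IU^n-u(t_n)\|_{L^2}\le C(h^2+\tau).$$

The proof is in Section VII.

*Remark 2.* The bound covers the whole particle velocity, including the modes invisible to the grid. No relation between $\tau$ and $h$ is required. At $\tau=h^2$, FLIP has error $O(h^2)$ while the error of PIC stays bounded away from zero.

*Remark 3.* The count (6) comes from a union bound and is far larger than the counts used in practice. The next theorem reaches a bounded number of particles per cell when $\nu>0$.

**Theorem 3 (FLIP with few particles).** Let $\nu>0$, and run the mass-matrix scheme under Assumptions 1–2. Put

$$\mathcal E=\max_{n\le L}\|v^n-u(t_n,x^n)\|_P+\Big(\sum_{n<L}\tau\|IU^n-u(t_n)\|_{H^1}^2\Big)^{1/2}.$$

Let $\varepsilon=\delta+\tau+h^k$ for consistent mass, and $\varepsilon=\delta+\tau+h/\sqrt\tau$ for lumped mass. There are constants $c_1\in(0,1]$ and $C_1$ with the following properties.

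**(a)** For consistent mass and $d\in\{2,3\}$, if $\varepsilon\le c_1h$, then $\mathcal E\le C\varepsilon$.

**(b)** For either mass form and $d=2$, put $\varepsilon'=\varepsilon\exp\big(C_1\sqrt{\log(1/h)}\big)$. If $\varepsilon'\le1$, then $\mathcal E\le C\varepsilon'$.

The proof is in Section IX.

*Remark 4.* Place one particle anywhere in each subcube of side $h/m$, so that $\delta\le\sqrt d\,h/m$. For $k\ge2$ and small $h$, part (a) then applies with a fixed $m$ and every $\tau\le c_1h/3$. The required $m$ depends on the flow but not on $h$ or $\tau$. Part (b) applies with $m=1$. Table II summarizes the resulting rates.

**Table II. Summary of the guarantees.**

| Scheme | Flow | Particles per cell | Time step | Error |
|---|---|---|---|---|
| Staggered PIC | Euler shear flow | Polynomial | $O(h^2)$ | Does not vanish |
| Staggered FLIP | $\nu\ge0$, $d=2,3$ | Polynomial | Any | $O(h^2+\tau)$ |
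| Consistent-mass FLIP, $k\ge2$ | $\nu>0$, $d=2,3$ | Bounded | $\le c_1h/3$ | $O(h)$ |
| Consistent-mass FLIP | $\nu>0$, $d=2$ | One | $O(h)$ | $\le h^{1-o(1)}$ |
| Lumped-mass FLIP | $\nu>0$, $d=2$ | One | $\asymp h$ | $\le h^{1/2-o(1)}$ |

## VI. Conclusion

We have proved that FLIP converges to smooth incompressible flows without filtering, PIC blending or reseeding. The error is measured on the untruncated particle state, so the grid acts on it only through the increment.

The results concern periodic domains and divergence-free spline interpolation, and Theorem 2 assumes exact advection through the grid field. They do not cover free surfaces, trilinear interpolation, or inviscid flow with a bounded number of particles per cell. We do not claim that the count (6) or the rates in Theorem 3 are sharp, and we report no numerical experiments.

## VII. Proofs of Convergence for FLIP

A *reference* consists of a vector function $w(t,x)$ and grid fields $W^n\in Z_h$ and $A^n$. It has *accuracy* $\varepsilon\in[\tau,1]$ if, for all $n$,

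$$\|w-u\|_{W^{1,\infty}([0,T]\times\mathbb T^d)}+\|IW^n-u(t_n)\|_\infty+\|IA^n-g(t_n)\|_\infty\le C\varepsilon. \tag{7}$$

At step $n$, define

$$\begin{aligned}
e^n&=v^n-w(t_n,x^n)+\tau IA^n(x^n), & \phi&=U^n-W^n,\\
r&=G\big(w(t_n)-\tau IA^n\big)-(W^n-\tau A^n), & b&=U^n-\bar U^n-\tau A^n .
\end{aligned}$$

The term $\tau IA^n$ appears because $v^n$ has not yet received the force at time $t_n$. We omit the index $n$ when it is fixed. The first two lemmas apply to both schemes.

**Lemma 1.** For every reference and every particle configuration, $b=\phi-Ge-r$ and

$$\|e+Ib\|_P^2+\tfrac12|b|_M^2\le\|e\|_P^2+2M(b,\phi)+2|r|_M^2. \tag{8}$$

*Proof.* Linearity of $G$ gives $\bar U=Ge+W-\tau A+r$, which is the stated identity. Next,

$$\begin{aligned}
\|e+Ib\|_P^2&\overset{(a)}{\le}\|e\|_P^2+2M(Ge,b)+|b|_M^2\\
&\overset{(b)}{=}\|e\|_P^2+2M(\phi,b)-|b|_M^2-2M(r,b).
\end{aligned}$$

Step (a) uses (2) and $\|Ib\|_P\le|b|_M$. Step (b) substitutes $Ge=\phi-b-r$. Finally, $-2M(r,b)\le\frac12|b|_M^2+2|r|_M^2$. ∎

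**Lemma 2.** Assume (7). Let $\zeta_i=x_i^{n+1}-x_i^n-\tau u(t_n,x_i^n)$, with the displacement measured in $\mathbb R^d$. Then

$$\|e^{n+1}\|_P^2\le(1+\tau)\|e^n+Ib(x^n)\|_P^2+C\tau\varepsilon^2+C\tau^{-1}\|\zeta\|_P^2. \tag{9}$$

Moreover, for every $a\in\mathbb T^d$,

$$\operatorname{dist}(x_i^{n+1},Y(t_{n+1},a))\le(1+C\tau)\operatorname{dist}(x_i^n,Y(t_n,a))+|\zeta_i|+C\tau^2. \tag{10}$$

*Proof.* The FLIP rule gives $e^{n+1}=e^n+Ib(x^n)+\theta$, where

$$\theta=w(t_n,x^n)-w(t_{n+1},x^{n+1})+\tau IA^{n+1}(x^{n+1}).$$

By (7) and Taylor's theorem,

$$\begin{aligned}
w(t_{n+1},x_i^{n+1})-w(t_n,x_i^n)&=\tau g(t_n,x_i^n)+O(\tau\varepsilon+|\zeta_i|),\\
IA^{n+1}(x_i^{n+1})&=g(t_n,x_i^n)+O(\varepsilon+|\zeta_i|).
\end{aligned}$$

Thus $|\theta_i|\le C(\tau\varepsilon+|\zeta_i|)$, and Young's inequality yields (9). For (10), use the Lipschitz continuity of $u$ and the expansion $Y(t_{n+1},a)=Y(t_n,a)+\tau u(t_n,Y(t_n,a))+O(\tau^2)$. ∎

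We now turn to the staggered scheme. The computed flow depends on all particles, so their positions are not independent after the first step. We therefore prove equidistribution simultaneously for every flow that the scheme could produce.

Put $\eta=\tau^{3/2}\le1/2$ and $K=1+\sqrt2\,e^{8T}\|u(0)\|_\infty$. Let $\mathcal X$ consist of all compositions of $L$ time-$\tau$ flows of fields $IV$, where each $V$ lies in $Z_h$ and has $\|V\|_h\le K$. Rescaling the fields shows that $\mathcal X$ also contains shorter compositions and partial steps. Each map in $\mathcal X$ preserves volume, because the fields are Lipschitz and divergence-free.

**Lemma 3.** Let $\Psi$ be a deterministic family of at most $C/\tau$ scalar functions with $W^{1,\infty}$ norm at most $C$, and suppose $1\in\Psi$. Under (6), with probability at least $1-e^{-1/h}$,

$$\Big|\frac1P\sum_i(N_z\psi)(X(x_i^0))-\int N_z\psi\Big|\le\eta h^d\quad\text{for all }X\in\mathcal X,\ \psi\in\Psi\text{ and nodes }z. \tag{11}$$

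*Proof.* Fix $X$, $z$ and $\psi$, and set $F=h^{-d}N_z\psi$. The variables $F(X(x_i^0))$ are independent and bounded by $Ch^{-d}$. By volume preservation, their means average to $\int F$, and their second moments average to $\int F^2\le Ch^{-d}$. By Bernstein's inequality, their average deviates from $\int F$ by more than $\eta/2$ with probability at most

$$2\exp(-cPh^d\eta^2).$$

We have $\|IV\|_\infty+h\|\nabla IV\|_\infty\le Ch^{-d/2}\|V\|_h$. Suppose that each of the $L$ fields is changed by at most $\gamma$ in $\|\cdot\|_h$. By Gronwall's inequality, $X$ then changes uniformly by at most $\gamma\exp(Ch^{-1-d/2})$. The function $F$ has Lipschitz constant at most $Ch^{-d-1}$. Hence, for $\gamma=\eta\exp(-C'h^{-1-d/2})$ with $C'$ large, the average changes by at most $\eta/2$.

The radius-$K$ ball of $Z_h$ has a $\gamma$-net with at most $(3K/\gamma)^{dh^{-d}}$ points. The number of choices of $z$, $\psi$ and $L$ net points therefore has logarithm at most

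$$C\tau^{-1}h^{-d}\big(h^{-1-d/2}+\log(1/\tau)\big).$$

By (6), $cPh^d\eta^2$ exceeds this quantity by at least $1+1/h$ when $C_0$ is large. A union bound completes the proof. ∎

For $z\in\Gamma_j$, define the ideal truncation $(G_\infty w)_z=h^{-d}\int N_zw_j$. On the event (11), every configuration $X(x^0)$ with $X\in\mathcal X$ satisfies

$$|\rho_z-1|\le\eta,\qquad |(Gw-G_\infty w)_z|\le C\eta\quad\text{if the components of }w\text{ lie in }\Psi. \tag{12}$$

**Lemma 4.** If $|\rho_z-1|\le\eta$ for all $z$ and $(b,\phi)_h\le0$, then

$$\|\phi\|_h\le\sqrt2\|e\|_P+\|r\|_h,\qquad \|e+Ib\|_P^2\le(1+16\eta^2)\|e\|_P^2+5\|r\|_h^2. \tag{13}$$

Moreover, on the event (11), the bounds (12) hold throughout the staggered scheme, including intermediate advection times. This is true for both FLIP and PIC.

*Proof.* Since $\phi=b+Ge+r$, the sign condition gives $\|\phi\|_h\le\|Ge+r\|_h$. Also $\|Ge\|_h\le\sqrt2|Ge|_M\le\sqrt2\|e\|_P$. This proves the first bound. Next,

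$$2M(b,\phi)\le2\eta\|b\|_h\|\phi\|_h\le\tfrac12|b|_M^2+4\eta^2\|\phi\|_h^2 .$$

Insert this in (8), and use $\|\phi\|_h^2\le4\|e\|_P^2+2\|r\|_h^2$ and $|r|_M^2\le\frac32\|r\|_h^2$. This proves the second bound.

For the last claim, we show by induction that $\|U^n\|_h\le K$. If this holds at all earlier steps, then (12) holds up to time $t_n$. Equation (4) gives $(U-\bar U,U)_h\le0$, so (13) applies with the zero reference. In particular, $\|U^n\|_h\le\sqrt2\|v^n\|_P$.

By (13), each earlier FLIP step multiplied $\|v\|_P^2$ by at most $1+16\eta^2$. For PIC the factor is at most $(1+\eta)/(1-\eta)$, because $\|U\|_h\le\|\bar U\|_h$. Both factors are at most $1+16\tau$. Hence $\|v^n\|_P\le e^{8T}\|u(0)\|_\infty$ and $\|U^n\|_h\le K$. ∎

**Proof of Theorem 2.** Let $\alpha_l$ be the centered moving average of width $h$ in direction $l$, and put $\alpha=\alpha_1\cdots\alpha_d$. Choose the reference

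$$w_j=\Big(\prod_{l\ne j}\alpha_l^2\Big)u_j,\qquad W^n=G_\infty w(t_n),\qquad A^n=\nu\Delta_hW^n-\nabla_hp(t_n).$$

Since $B_k$ is a convolution of $k+1$ box functions, $W^n$ consists of samples of $\alpha_j\alpha^{k+1}w_j$. The centered difference in direction $j$ equals $\alpha_j\partial_j$. Therefore

$$\operatorname{div}_hW^n=\alpha^{k+3}\operatorname{div}u(t_n)=0 .$$

Each average changes a smooth function and its derivatives by $O(h^2)$. Thus $W^n_z=u_j(t_n,z)+O(h^2)$ and $A_z^n=g_j(t_n,z)+O(h^2)$. Since $I$ reproduces affine functions, (7) holds with $\varepsilon=h^2+\tau$.

Apply Lemma 3 to the family consisting of $1$ and all $w_j(t_n)$, and work on the event (11). The value $(GIA)_z$ is an average of values of $A$ within distance $Ch$ of $z$, so it equals $A_z+O(h)$. Together with (12), this gives

$$\|r\|_h^2\le C(\eta+\tau h)^2\le C\tau\varepsilon^2 .$$

Because $\phi\in Z_h$ is orthogonal to discrete gradients, (4) gives

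$$(b,\phi)_h=\tau\nu(\Delta_h\phi,\phi)_h\le0 .$$

Hence (13) applies.

Let $x_i(s)$, $0\le s\le\tau$, be the particle path during step $n$. Since $IU^n=u(t_n)+I\phi+O(\varepsilon)$ and $u$ is Lipschitz,

$$|\zeta_i|\le C\tau\varepsilon+C\int_0^\tau|I\phi(x_i(s))|\,ds .$$

By (12) at intermediate times and the first bound in (13),

$$\|\zeta\|_P\le C\tau(\varepsilon+\|\phi\|_h)\le C\tau(\varepsilon+\|e^n\|_P).$$

Substituting in (9) gives

$$\|e^{n+1}\|_P^2\le(1+C\tau)\|e^n\|_P^2+C\tau\varepsilon^2 .$$

As $\|e^0\|_P\le C\varepsilon$, we conclude that $\|e^n\|_P\le C\varepsilon$ for all $n\le L$. The particle velocity bound follows from (7), and the trajectory bound follows from (10). The grid velocity bound follows from (7), (13) and $\|I\phi\|_{L^2}\le\|\phi\|_h$. ∎

## VIII. Proof of Non-Convergence for PIC

Let $S_z=\sin(2\pi z_2)$ on $\Gamma_1$, and $S_z=0$ elsewhere. Then $S\in Z_h$ and $IS=s(x_2)\mathbf e_1$, where $s$ has a bounded Lipschitz constant and $\|IS-u\|_\infty\le Ch^2$. Since $B_k*B_k=B_{2k+1}$,

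$$G_\infty IS=\sigma S,\qquad \sigma=\sum_{|m|\le k}B_{2k+1}(m)\cos(2\pi mh).$$

The weights sum to one and $B_{2k+1}(1)>0$, so $0<\sigma\le1-ch^2$.

Apply Lemmas 3 and 4 with $\Psi=\{0,1,s\}$. In this section, put $e^n=v^n-\sigma^nIS(x^n)$ and $\phi=U^n-\sigma^{n+1}S$. For $\nu=0$, the grid solve is the orthogonal projection onto $Z_h$. Thus (12) gives

$$\|\phi\|_h\le(1-\eta)^{-1/2}\|e^n\|_P+C\eta .$$

The PIC rule gives

$$e^{n+1}=I\phi(x^n)+\sigma^{n+1}\big(IS(x^n)-IS(x^{n+1})\big).$$

The field $IS$ depends only on the second coordinate, and only $I\phi$ moves that coordinate. Therefore

$$\|e^{n+1}\|_P\le(1+C\tau)(1+\eta)^{1/2}\|\phi\|_h\le(1+C\tau)\|e^n\|_P+C\eta .$$

It follows that $\|v^L-\sigma^Lu(x^L)\|_P\le C(h^2+\sqrt\tau)$.

Finally, the partition of unity and (12) give

$$\|u(x^L)\|_P^2=h^d\sum_{z\in\Gamma_1}\rho_z\big(S_z^2+O(h)\big)=\tfrac12+O(h+\eta).$$

Since $\sigma^L\le e^{-cTh^2/\tau}$, the triangle inequality proves Theorem 1. ∎

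## IX. Proof of Theorem 3

With few particles, we have no pointwise control of the density. We use the distance between the particles and the exact trajectories instead. For $a\in\omega_i$, put

$$x^n(a)=x_i^n,\qquad R^n(a)=\operatorname{dist}\big(x^n(a),Y(t_n,a)\big).$$

Then $\|R^0\|_{L^3}=\delta$. In the next two lemmas the time is fixed and omitted. Let $\lambda=\sqrt{\log(1/h)}\ge1$.

**Lemma 5.** Let $f=IV$ for a grid field $V$, and let $\psi$ be a vector field with $\|\psi\|_{W^{1,\infty}}\le C$. Then

$$\Big|\langle\psi,f\rangle_P-\int\psi\cdot f\Big|\le Cq\,\|f\|_{H^1} \tag{14}$$

in each of the following cases:

- $q=\|R\|_{L^3}\le h$;
- $d=2$ and $q=\lambda\|R\|_{L^2}$.

*Proof.* Put $F=\psi\cdot f$ and $m(y)=\operatorname{ess\,sup}_{|y'-y|\le h}|\nabla F(y')|$. The field $f$ is a polynomial of bounded degree on each cube of the grid of side $h/2$. Equivalence of norms on these cubes gives $\|m\|_{L^2}\le C\|f\|_{H^1}$.

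Since $Y$ preserves volume, the left side of (14) is at most

$$\int|F(x(a))-F(Y(a))|\,da .$$

Where $R(a)\le h$, the integrand is at most $R(a)m(Y(a))$. This region contributes at most $\|R\|_{L^2}\|m\|_{L^2}$.

Now suppose that $R(a)>h$. Lift both points to $\mathbb R^d$ at distance $R(a)$, and let $\Omega$ be the ball of radius $2R(a)$ around $Y(a)$. We use the potential estimate [19, Lemma 7.16]: if $F_\Omega$ is the mean of $F$ on $\Omega$, then

$$|F(y)-F_\Omega|\le C\int_\Omega|y-y'|^{1-d}|\nabla F(y')|\,dy'\qquad(y\in\Omega).$$

Apply it at $y=x(a)$ and at $y=Y(a)$. In both cases $B(y,h/2)\subset\Omega$, and the integral over this small ball is at most $Ch\inf_{B(y,h/2)}m$. The singularity can therefore be cut off at scale $h$:

$$|F(x(a))-F(Y(a))|\le C\int_{\mathbb T^d}m\,H_a,$$

where $H_a$ is the periodization of

$$y'\mapsto\mathbf 1_\Omega(y')\Big[(|y'-x(a)|+h)^{1-d}+(|y'-Y(a)|+h)^{1-d}\Big].$$

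Since $R\le\sqrt d/2$, the periodization has bounded overlap. Hence $\|H_a\|_{L^2}^2\le C\kappa(R(a))$, where

$$\kappa(R)=\int_{|y|\le3R}(|y|+h)^{2-2d}\,dy .$$

If $R(a')\le R(a)$, then $\int H_aH_{a'}\le C\kappa(R(a))$. This integral vanishes unless $\operatorname{dist}(Y(a),Y(a'))\le4R(a)$, and the set of such $a'$ has volume at most $CR(a)^d$. By symmetry in $a$ and $a'$,

$$\Big\|\int_{\{R>h\}}H_a\,da\Big\|_{L^2}^2\le C\int R^d\kappa(R)\,da .$$

By Cauchy–Schwarz, the left side of (14) is thus at most

$$C\Big(\int\big(R^2+R^d\kappa(R)\big)\,da\Big)^{1/2}\|f\|_{H^1}.$$

For $d=3$ we have $\kappa(R)\le C/h$, and for $d=2$ we have $\kappa(R)\le C\log(1+3R/h)$. In both dimensions $R^d\kappa(R)\le CR^3/h$, which proves the first case. For $d=2$ we also have $\kappa(R)\le C\lambda^2$, which proves the second. ∎

**Lemma 6.** If $\|R\|_{L^3}\le h$ and $f=IV$, then $\big(P^{-1}\sum_i|f(x_i)|^3\big)^{1/3}\le C\|f\|_{H^1}$.

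*Proof.* Let $\mu_Q$ be the fraction of the particles in the grid cube $Q$ of side $h$. If $x(a)$ and $x(a')$ lie in the same cube and $R(a')\le R(a)$, then $\operatorname{dist}(Y(a),Y(a'))\le\sqrt d\,h+2R(a)$. Measuring the set of such pairs gives

$$\sum_Q\mu_Q^2\le C\int(h+R)^d\,da\le Ch^d .$$

By Cauchy–Schwarz and equivalence of norms on polynomials,

$$\frac1P\sum_i|f(x_i)|^3\le\Big(h^{-d}\sum_Q\mu_Q^2\Big)^{1/2}\Big(h^d\sum_Q\sup_Q|f|^6\Big)^{1/2}\le C\|f\|_{L^6}^3 .$$

The embedding $H^1\subset L^6$, valid for $d\le3$, completes the proof. ∎

**Proof of Theorem 3.** We construct a reference, derive an energy recursion, and close it in each of the two cases.

*Step 1: the reference.* We use Schoenberg's identity [20]: for a polynomial $F$ of degree at most $k$ on $\mathbb R$,

$$\sum_{m\in\mathbb Z}F(m)B_k(\cdot-m)=B_k*F .$$

On polynomials of total degree at most $k$ in $\mathbb R^d$, the operator $\alpha-1$ is nilpotent. Thus $\alpha^{k+2}$ has an inverse $D$ there, which is a fixed polynomial of degree at most $k$ in $h\partial_1,\dots,h\partial_d$. Define

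$$(Ju)_z=\Big(D\prod_{l\ne j}\alpha_l\,u_j\Big)(z),\qquad z\in\Gamma_j .$$

Then $\operatorname{div}_hJu=D\alpha\operatorname{div}u=0$. By Schoenberg's identity in each coordinate, $IJ=D\alpha^{k+2}$ is the identity on polynomials of degree at most $k$. Since $IJ$ is local, Taylor expansion gives

$$\|IJu-u\|_\infty+h\|\nabla(IJu-u)\|_\infty\le Ch^{k+1}.$$

The same bound holds for $\partial_tu$ and $g$. Hence $w=IJu$, $W^n=Ju(t_n)$ and $A^n=Jg(t_n)$ satisfy (7).

Let $V$ be $W^n$ or $A^n$. For consistent mass, $|GIV-V|_M=0$. For lumped mass, $|GIV-V|_M\le Ch$, since $GI$ averages nearby values at every nonempty node. In both cases,

$$|r|_M^2\le C\tau\varepsilon^2,\qquad |GIA-A|_M\le C\varepsilon. \tag{15}$$

*Step 2: the energy recursion.* Put $q_n=\|R^n\|_{L^3}$ in case (a), and $q_n=\lambda\|R^n\|_{L^2}$ in case (b). Call step $n$ *controlled* if $q_n\le h$ in case (a), or $q_n\le1$ in case (b).

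Consider a controlled step, and write $f=I\phi$ and $\beta=|\phi|_M$. Let $\bar f$ be the spatial mean of $f$. Applying (14) to $f-\bar f$ with constant $\psi$, and using Poincaré's inequality, gives $|\bar f|\le\|f\|_P+C\|\nabla f\|_{L^2}$. Therefore

$$\|f\|_{H^1}\le C(\|\nabla f\|_{L^2}+\beta). \tag{16}$$

Next,

$$\begin{aligned}
M(b,\phi)&\overset{(a)}{=}-\tau\nu\|\nabla f\|_{L^2}^2-\tau\nu(\nabla(w-u),\nabla f)_{L^2}+\tau\Big(\int g\cdot f-M(A,\phi)\Big)\\
&\overset{(b)}{\le}-\tau\nu\|\nabla f\|_{L^2}^2+C\tau(\varepsilon+q_n)(\|\nabla f\|_{L^2}+\beta)\\
&\overset{(c)}{\le}-\tfrac12\tau\nu\|\nabla f\|_{L^2}^2+\tfrac14\tau\beta^2+C\tau(\varepsilon^2+q_n^2).
\end{aligned}\tag{17}$$

Step (a) tests (5) with $\phi$. It also uses $-\nu(\nabla u,\nabla f)_{L^2}=\int g\cdot f$, which holds because $\operatorname{div}f=0$. Step (b) writes $M(A,\phi)=\langle IA,f\rangle_P+M(A-GIA,\phi)$ and applies (7) and (14)–(16). Step (c) is Young's inequality.

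Since $\phi-b=Ge+r$, we have $\beta^2\le|Ge+r|_M^2+2M(b,\phi)$. Using (15) and (17), and absorbing $\frac12\tau\beta^2$, gives

$$\beta^2\le4\|e^n\|_P^2+C\tau(\varepsilon^2+q_n^2). \tag{18}$$

The position update gives

$$|\zeta_i|\le\tau|f(x_i^n)|+C\tau\varepsilon. \tag{19}$$

Combining (8), (9), (15) and (17)–(19), we obtain

$$\|e^{n+1}\|_P^2+\tau\nu\|\nabla f^n\|_{L^2}^2\le(1+C\tau)\|e^n\|_P^2+C\tau(\varepsilon^2+q_n^2). \tag{20}$$

Suppose that steps $0,\dots,n$ are controlled. Since $\|e^0\|_P\le C\varepsilon$, the discrete Gronwall inequality, together with (16) and (18), yields

$$\max_{j\le n+1}\|e^j\|_P^2+\sum_{j\le n}\tau\|f^j\|_{H^1}^2\le C\Big(\varepsilon^2+\sum_{j\le n}\tau q_j^2\Big). \tag{21}$$

*Step 3: case (a).* Step $0$ is controlled, because $q_0=\delta\le h$. Suppose that steps $0,\dots,n$ are controlled. Take $L^3$ norms in (10), and use (19) and Lemma 6. For $j\le n$ this gives

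$$q_{j+1}\le(1+C\tau)q_j+C\tau\|f^j\|_{H^1}+C\tau\varepsilon .$$

Summing, and applying Cauchy–Schwarz and (21), we get

$$q_{j+1}^2\le C\Big(\varepsilon^2+\sum_{l\le j}\tau q_l^2\Big)\qquad(j\le n).$$

By Gronwall's inequality, $q_{n+1}\le C_2\varepsilon$, where $C_2\ge1$ is independent of $n$ and $c_1$. Choose $c_1=1/C_2$. Then step $n+1$ is controlled. By induction, $q_n\le C_2\varepsilon$ for every $n$, and (21) and (7) give $\mathcal E\le C\varepsilon$.

*Step 4: case (b).* Put $E_n=\|e^n\|_P^2+q_n^2+\varepsilon^2$, so that $E_0\le C\lambda^2\varepsilon^2$. At a controlled step, take $L^2$ norms in (10), and use (18), (19) and $\|f\|_P\le\beta$. This gives

$$q_{n+1}\le q_n+C\lambda\tau\sqrt{E_n}.$$

Together with (20), it follows that $E_{n+1}\le(1+C\lambda\tau)^2E_n$. Hence, for a suitable $C_1$, we have $E_n\le e^{2C_1\lambda}\varepsilon^2=(\varepsilon')^2$ whenever all earlier steps are controlled. The hypothesis $\varepsilon'\le1$ then shows by induction that every step is controlled. Finally, (21) and (7) give $\mathcal E\le C\varepsilon'$. ∎
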